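# Logarithmic Dimension Is Necessary for Zero Sigmoid Loss, Even at Constant Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the relevance relation between $N$ queries and $N$ items can be embedded with margin $\mathsf m$, random projection drives the sigmoid contrastive loss to zero in dimension $O(\mathsf m^{-2}\log N)$. For image-caption matching and top-$k$ retrieval, zero loss is in fact reachable in a dimension independent of $N$. We show that in general the logarithm is necessary. We construct $N\times N$ relevance matrices with *constant* margin for which zero loss requires dimension $\Omega(\log N)$, whatever the temperature and bias. Equivalently, a total sign matrix of constant margin can have sign-rank $\Theta(\log N)$. This answers a question of Linial, Mendelson, Schechtman and Shraibman with the optimal bound. Below this dimension, the best population loss for our matrices is $e^{-\Theta(d)}$. The matrices also have constant randomized communication cost and no monochromatic rectangle with more than $N^{2-c}$ entries. The construction uses algebraic curves over a fixed finite field whose automorphisms form an expander.

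## 1 Introduction

**Background.** A two-encoder model assigns unit vectors $U_i,V_j\in\mathbb S^{d-1}$ to queries and items. Let $A\in\{0,1\}^{N\times N}$ record which pairs are relevant. The sigmoid loss with inverse temperature $t>0$ and bias $b$ is

$$
\mathcal L^{\mathsf{Sig}}_A=\sum_{A_{ij}=1}\log\big(1+e^{-t\langle U_i,V_j\rangle+b}\big)+\sum_{A_{ij}=0}\log\big(1+e^{t\langle U_i,V_j\rangle-b}\big).
$$

Bangachev, Bresler, Noman and Polyanskiy [BBNP25] characterized its global minimizers for $A=I$, and [BBKP26] treats general $A$. Training $t$ and $b$ sends the loss of an embedding to zero exactly when it is an *$(\mathsf m,\mathsf b_{\mathsf{rel}})$-constellation for $A$* with some margin $\mathsf m>0$:

$$
\langle U_i,V_j\rangle\ge \mathsf b_{\mathsf{rel}}+\mathsf m\ \text{ if }A_{ij}=1,\qquad \langle U_i,V_j\rangle\le \mathsf b_{\mathsf{rel}}-\mathsf m\ \text{ if }A_{ij}=0 .
$$

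Both works ask how large the dimension has to be. Write $d_0(A)$ for the least dimension in which the infimum of the loss is zero. If margin $\mathsf m$ is achievable in some dimension, then $d_0(A)=O(\mathsf m^{-2}\log N)$ [BES02, BBKP26]. Existing results do not tell us whether the dependence on $N$ is real, for two reasons.

*1. In the families studied so far, the logarithm only pays for keeping the margin large.* The identity has $d_0=2$, and matrices with $k$-sparse rows have $d_0\le 2k+1$ [AFR85]. The packing bounds of [BBNP25, WBNL25, BBKP26] become vacuous as the margin of the trained embedding shrinks, and a trainable temperature allows it to shrink arbitrarily.

*2. The standard lower bounds on $d_0$ need a vanishing margin or unlabeled pairs.* VC dimension and spectral methods give only a constant when the margin is constant. The topological lower bounds at constant margin concern partial matrices.

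**Problem 1.** *Fix a small $\mathsf m>0$. How large can $d_0(A)$ be for an $N\times N$ matrix that has a constellation of margin $\mathsf m$ in some dimension?*

Up to an additive 1, $d_0(A)$ is the *sign-rank* of $A$. Whether it is bounded in terms of $\mathsf m$ alone was asked in [LMSS07]; see [GHIS25, Open Problem 1.3].

**Our Contributions.** We resolve Problem 1 up to a constant factor for every sufficiently small constant $\mathsf m$.

**1. The Dimension of Zero-Loss Configurations.** The answer is $\Theta(\log N)$ (Theorem 3.1). For our matrices, giving up the entire margin saves only a constant factor in dimension over random projection. This remains true if every query has its own threshold, as in the row-wise geometry of InfoNCE minimizers.

**2. The Loss in Lower Dimensions.** For a suitable distribution of positive pairs, the optimal population loss is $e^{-\Theta(d)}$ throughout the range $1\le d\le c\log N$ (Theorem 3.2).

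**3. Constant-Cost Communication.** Our matrices have bounded-error public-coin cost $O(1)$ and unbounded-error private-coin cost $\log_2\log N\pm O(1)$, which is the largest possible. They also refute the conjecture that constant-cost problems contain monochromatic rectangles of constant density (Corollary 1).

## 2 Background and Prior Work

**Margin and Sign-Rank.** The sign-rank of $A$ is the least rank of a real matrix that is positive where $A$ is 1 and negative where $A$ is 0. Its base-2 logarithm is the unbounded-error communication cost, up to an additive constant [PS86]. Constant margin is equivalent to constant public-coin cost [LS09].

For *partial* matrices, Hatami, Hosseini and Meng [HHM23] separated margin from sign-rank using the Borsuk–Ulam theorem; see also [FHV26]. For total matrices, the leading candidate was $k$-Hamming distance [HHP+22], until Göös, Harms, Imbach and Sokolov [GHIS25] proved that its sign-rank is bounded. They name the finite-field rank problems of [SS24] as the remaining candidates. Constant-cost problems are known to be hard for Equality oracles [GHR25, GH26], but this does not bound sign-rank: the example in [GH26] has constant sign-rank. We know of no published superconstant lower bound for Problem 1.

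**Ideas Used in the Construction.** Several ingredients come from other areas.

- Checking many products by one evaluation on a curve is due to [CC88], and it underlies algebraic-geometric secret sharing [CC06].
- Certificates verified by a few linear queries to additively shared data are the fully linear proofs of [BBC+19].
- Our sparsity certificate is the error locator from the decoding of algebraic-geometric codes [SV90].
- Our expansion argument follows the analysis of expander codes [SS96]. Making few random functions look locally like many is inspired by the Ornstein–Weiss example [OW87].
- Extrapolating a bounded analytic function from a short arc is the method of [BE97]; see also [PSW17].

## 3 Main Results

### 3.1 The Dimension of Zero-Loss Representations

A *rectangle* is a product $\mathcal X\times\mathcal Y$ of a set of rows and a set of columns. Its *density* is $|\mathcal X||\mathcal Y|/N^2$.

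**Theorem 3.1 (Constant Margin, Logarithmic Dimension).** *There are absolute constants $\mathsf m_0,c>0$ and, for infinitely many $N$, a matrix $A\in\{0,1\}^{N\times N}$ such that:*

1. *$A$ has an $(\mathsf m_0,0)$-constellation.*
2. *Every rectangle on which $A$ is constant has density at most $N^{-c}$.*
3. *If $d\le c\log N$, then $\mathcal L^{\mathsf{Sig}}_A\ge\log 2$ for all embeddings in $\mathbb R^d$ and all $t,b$, even if $b$ may depend on the query.*

*In particular, both $d_0(A)$ and the sign-rank of $A$ are $\Theta(\log N)$.*

The failure in low dimension is not confined to a few pairs. Let $\mu^+$ be a distribution on relevant pairs and let $\mu^-$ be uniform on irrelevant pairs. Define

$$
\mathcal L^*(d)=\inf\Big[\mathbb E_{\mu^+}\log\big(1+e^{-t\langle U_i,V_j\rangle+b}\big)+\mathbb E_{\mu^-}\log\big(1+e^{t\langle U_i,V_j\rangle-b}\big)\Big],
$$

where the infimum is over $t$, $b$ and embeddings in $\mathbb S^{d-1}$.

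**Theorem 3.2 (Loss as a Function of Dimension).** *For the matrices of Theorem 3.1 there is a distribution $\mu^+$ such that, with an absolute constant $C$,*

$$
e^{-Cd}\le\mathcal L^*(d)\le 2e^{-\mathsf m_0^2d/5}\qquad\text{for all }1\le d\le c\log N .
$$

Theorem 3.1 and the equivalences in Section 2 give the following.

**Corollary 1 (Constant-Cost Communication).** *There are total functions of two $n$-bit inputs with bounded-error public-coin cost $O(1)$, unbounded-error cost $\log_2 n\pm O(1)$, and no monochromatic rectangle of density above $2^{-\Omega(n)}$.*

Thus the logarithmic price of removing public coins [New91] is unavoidable for total functions, even if any advantage over guessing is acceptable. The last property refutes the rectangle conjecture of [HHH23]; see also [CLV19].

### 3.2 Construction of the Relevance Matrix

Queries and items will be elements $\alpha,\beta$ of a finite vector space, and a pair will be relevant when $\alpha+\beta$ lies in a set $S$. A test for $S$ that reads $O(1)$ linear forms yields a constant margin. However, a test that never rejects a member of $S$ also yields a large all-zero rectangle: fix the forms on both sides so that the test rejects. We therefore need a test that errs rarely on each member of $S$, but whose errors can occur anywhere.

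We test quadratic identities between functions on a curve. The functions are hidden behind masks, which the test reads from a slightly corrupted table. The identities themselves certify that the corruptions are few.

Fix the absolute constants

$$
r=80,\quad T=163r,\quad D=65538,\quad \delta=2r(D+1)+2,
$$
$$
s=3\delta(D+1),\quad k_0=96s,\quad \Delta=4k_0r(D+1).
$$

Curves are smooth, projective and geometrically connected. For a divisor $Z$, let $L(Z)=\{f:\operatorname{div}f\ge -Z\}\cup\{0\}$. Appendix A derives the following from theorems of Ihara and of Lubotzky, Phillips and Sarnak.

**Proposition 1 (Curves with Expanding Automorphisms).** *There is a finite field $\mathbb F$ of size $q\ge 2^{6\Delta}$ and a family of curves over $\mathbb F$ of genus $g\to\infty$, each with the following data.*

- **(C1)** *A group $\Gamma$ of automorphisms and a $\Gamma$-invariant function $x$ whose pole divisor $H$ has degree $\nu\ge4g$. The ratio $\nu/|\Gamma|$ is at least 8 and is constant in the family.*
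- **(C2)** *A $\Gamma$-invariant set $E$ of $6\Delta\nu$ rational points, disjoint from $H$.*
- **(C3)** *Elements $\sigma_1,\dots,\sigma_D\in\Gamma$ such that every set $K$ of places of total degree at most $|\Gamma|/D$ satisfies*
$$\sum_P n_K(P)^2\le5D|K|,\qquad\text{where } n_K(P)=\#\{i:\sigma_i^{-1}P\in K\}.$$

From now on, constants do not depend on the curve, and $\nu$ is large. Split $E$ into equal parts $E_1,E_2,E_3$. Choose $\omega_l\in L(H+E_l)$ with a pole at every point of $E_l$. For $P\in E_l$ and a function $e$ with at most a simple pole at $P$, put

$$\operatorname{res}_P(e)=(e/\omega_l)(P).$$

This vanishes exactly when $e$ is regular at $P$.

Let $a$ be a rational function or a *table* $E\to\mathbb F$. Its *height* is the least $k\ge0$ such that $va\in L((k+1)H)$ for some nonzero $v\in L(kH)$. For tables, membership means agreement on $E$ with an element of the space.

**Construction 1.** Identify $3r$ of the indices $\tau\in[T]$ with the pairs $(j,l)\in[r]\times[3]$, and call the other $160r$ indices *idle*. Let $G$ be the space of tuples $z=(u,(e_\tau,h_\tau,\xi_\tau,\eta_\tau)_{\tau\in[T]})$ with

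$$
u,\xi_\tau\in L(H),\qquad \eta_\tau\in L((\Delta-1)H),\qquad h_\tau\in L(\Delta H),\qquad e_{(j,l)}\in L(2H+E_l),
$$

and $e_\tau=0$ for idle $\tau$. A tuple of rational functions is *valid* if

$$
h_\tau=e_\tau\,(x^\delta+u)+\xi_\tau\eta_\tau\qquad\text{for all }\tau. \tag{1}
$$

Fix distinct $\theta_1,\dots,\theta_D\in\mathbb F$. Fix $2D$ Vandermonde vectors $c_i,c_i'\in\mathbb F^r$, any $r$ of which are independent. Fix multipliers $\lambda_\tau\in L((\Delta-1)H)^r$ as in Lemma B.2; a uniformly random choice works with high probability. For an $r$-tuple $y$ of rational functions, the *mask* $M(y)$ has components

$$
M_u(y)=\sum_{i=1}^D\langle c_i',y\circ\sigma_i\rangle,\qquad M_{e,(j,l)}(y)=\omega_ly_j,
$$
$$
M_{h,\tau}(y)=\langle\lambda_\tau,y\rangle+\sum_{i=1}^D\theta_i^{\tau-1}(x-\theta_i)^{\Delta-1}\langle c_i,y\circ\sigma_i\rangle ,
$$

and its other components are zero. Note that $M(L(H)^r)\subseteq G$. Define

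$$
S=\{z\in G:\ z-M(y)\text{ is valid for some }y\text{ whose entries have height at most }2\}.
$$

For $\alpha,\beta\in G$, set $A_{\alpha\beta}=1$ if and only if $\alpha+\beta\in S$. Then $N=|G|$ and $\log N=\Theta(\nu)$.

### 3.3 The Margin

The *table of $z\in G$* is the map $a:E\to\mathbb F^r$ given by $a_j(P)=\operatorname{res}_P(e_{(j,l)})$ for $P\in E_l$. It serves as a guess for $y$. The formulas for $M$ make sense for tables, because $E$ is $\Gamma$-invariant.

We say that $z$ *passes at* $P\in E_l$ if $z-M(a)$ satisfies (1) at $P$ for all $\tau$ except $(1,l),\dots,(r,l)$. These indices are skipped because their functions may have poles at $P$. Let $\operatorname{fail}(z)$ be the number of points of $E$ where $z$ does not pass.

**Theorem 3.3 (A Gap for Every Input).** *If $z\in S$, then $\operatorname{fail}(z)\le s\nu$. If $z\in G\setminus S$, then $\operatorname{fail}(z)>2s\nu$. Moreover, $|S|\le q^{-\nu}N$.*

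The proof is in Appendix B.

*Proof of Theorem 3.1, part 1.* Passing at $P$ depends only on $a(P)$, the vectors $a(\sigma_iP)$, and values of components of $z$ at $P$. So there are a constant $k$, linear maps $\pi_P:G\to\mathbb F^k$ and functions $\phi_P:\mathbb F^k\to\{\pm1\}$ such that $z$ passes at $P$ exactly when $\phi_P(\pi_Pz)=1$. Define unit vectors indexed by $(P,v)\in E\times\mathbb F^k$:

$$
U_\alpha(P,v)=\frac{\mathbb 1[\pi_P\alpha=v]}{\sqrt{|E|}},\qquad V_\beta(P,v)=\frac{\phi_P(v+\pi_P\beta)}{\sqrt{|E|q^k}} .
$$

Then $\langle U_\alpha,V_\beta\rangle=q^{-k/2}\big(1-2\operatorname{fail}(\alpha+\beta)/|E|\big)$. By Theorem 3.3, this is a constellation with the constant margin $\mathsf m=q^{-k/2}s/(6\Delta)$ and with $|\mathsf b_{\mathsf{rel}}|\le1$. Normalizing $(U_\alpha,1)$ and $(V_\beta,-\mathsf b_{\mathsf{rel}})$ gives an $(\mathsf m/2,0)$-constellation. ∎

### 3.4 Every Large Rectangle Contains Relevant Pairs

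Put $\kappa=\lfloor|\Gamma|/D^2\rfloor=\Theta(\log N)$, and call $J\subseteq E$ *small* if $|J|\le\kappa$. For small $J$, we sample a member of $S$ whose table can be corrupted only on $J$. Choose the following independently and uniformly:

- $u\in L(H)$ such that $Q=x^\delta+u$ vanishes on $J$ (such $u$ exist by Riemann–Roch);
- $e_{(j,l)}\in L(2H+(J\cap E_l))$;
- $\xi_\tau\in L(H)$ and $\eta_\tau\in L((\Delta-1)H)$;
- $y\in L(H)^r$.

Define $h_\tau$ by (1). The zeros of $Q$ cancel the poles of $e_\tau$ on $J$, so this gives a valid tuple $w\in G$. Let $\mu_J$ be the law of $w+M(y)\in S$.

Fix a nontrivial additive character $\chi$ of $\mathbb F$. For a linear functional $R$ on $G$, write $\widehat\mu_J(R)=\mathbb E_{z\sim\mu_J}\chi(R(z))$.

**Proposition 2 (Every Character Sees the Corruptions).** *For every $R\neq0$ there are disjoint sets $K,B\subseteq E$ with $|B|\ge\max(1,|K|)$, and a function $\psi:2^K\to\mathbb C$ with $|\psi|\le1$, such that*

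$$
\big|\widehat\mu_J(R)-\psi(J\cap K)\,\mathbb 1[J\cap B=\emptyset]\big|\le q^{-\kappa}\qquad\text{for all small }J .
$$

The proof is in Appendix C. Informally, the products $\xi_\tau\eta_\tau$ force a biased functional to read $u$ and $h$ only on a small set $K$. To cancel the masks, it must also read the table on the boundary $B$ of $K$, which is large by expansion. One corruption in $B$ then makes it unbiased.

Fix a constant $\rho_0>0$ with $\rho_0|E|\le\kappa/6$, and let $\mathcal I=[\rho_0/2,\rho_0]$. To define $\mu^+$, draw $\rho$ uniformly from $\mathcal I$ and put each point of $E$ in $J$ independently with probability $\rho$. Replace $J$ by $\emptyset$ if it is not small, which has probability at most $(e/6)^\kappa\le2^{-\kappa}$. Then output $(\alpha,z-\alpha)$, where $z\sim\mu_J$ and $\alpha$ is uniform in $G$.

**Theorem 3.4 (Mixing).** *There are constants $c_1,C_1>0$ such that every rectangle of density $\varepsilon$ satisfies*
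$$\mu^+(\mathcal X\times\mathcal Y)\ge c_1\varepsilon^{C_1}-2^{2-\kappa}.$$

*Proof.* Expand
$$\mathbb E_\alpha\,\mathbb 1_{\mathcal X}(\alpha)\mathbb 1_{\mathcal Y}(z-\alpha)=\sum_R f_R\,\chi(R(z)).$$
Here $f_0=\varepsilon$, and $\sum_R|f_R|\le1$ by Cauchy–Schwarz and Parseval. For $R\ne0$, average the expression in Proposition 2 over an untruncated $\rho$-random set $J$. The result is the polynomial

$$
F_R(\rho)=(1-\rho)^{|B|}\sum_{J'\subseteq K}\psi(J')\rho^{|J'|}(1-\rho)^{|K|-|J'|}.
$$

Put $F_0=1$ and $\Phi=\sum_Rf_RF_R$. Given $\rho\in\mathcal I$, the probability of the rectangle differs from $\Phi(\rho)$ by at most $q^{-\kappa}+2\cdot2^{-\kappa}$. Hence

$$
\mu^+(\mathcal X\times\mathcal Y)\ge\mathbb E_{\rho\in\mathcal I}|\Phi(\rho)|-2^{2-\kappa}. \tag{2}
$$

We now extrapolate to $\rho=1$. Since $B\neq\emptyset$, we have $\Phi(1)=\varepsilon$. Since $|B|\ge|K|$,

$$
|F_R(\rho)|\le|1-\rho|^{|B|}\big(|\rho|+|1-\rho|\big)^{|K|}\le1
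$$

on the open set $\{\rho\in\mathbb C:|1-\rho|(|\rho|+|1-\rho|)<1\}$. This set contains $[\rho_0/2,1]$, so it contains a fixed convex open neighborhood $\Omega$ of that segment. Thus $|\Phi|\le1$ on $\Omega$.

Let $\zeta>0$ be the harmonic measure of $\mathcal I$ at the point $1$ in $\Omega\setminus\mathcal I$. The two-constants theorem [Ran95, §4.3] gives $|\Phi(1)|\le(\max_{\mathcal I}|\Phi|)^\zeta$. By Cauchy's estimate, $|\Phi'|$ is bounded on $\mathcal I$ by a constant. Therefore

$$\mathbb E_{\mathcal I}|\Phi|\ge c_1\big(\max_{\mathcal I}|\Phi|\big)^2\ge c_1\varepsilon^{2/\zeta},$$

and (2) completes the proof. ∎

### 3.5 From Rectangles to Dimension

We use one geometric fact.

**Theorem 3.5 ([APP+05]).** *Any two finite multisets in $\mathbb R^k$ have sub-multisets, each of relative size at least $2^{-k-1}$, between which the inner products are all nonnegative or all negative.*

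*Proof of Theorem 3.1, parts 2 and 3, and of Theorem 3.2.* An all-zero rectangle has $\mu^+$-measure zero, so Theorem 3.4 bounds its density by $2^{-\Omega(\kappa)}$. An all-one rectangle has density at most $|S|/N\le q^{-\nu}$. This proves part 2.

Given an embedding in $\mathbb R^d$, apply Theorem 3.5 to the vectors $(tU_\alpha,-b)$ and $(V_\beta,1)$. Here $b$ may depend on $\alpha$. We obtain a rectangle of density $\varepsilon\ge4^{-d-2}$ on which the scores $t\langle U_\alpha,V_\beta\rangle-b$ are all nonnegative or all negative.

- In the first case, each irrelevant pair in the rectangle has loss at least $\log2$. These pairs have $\mu^-$-measure at least $\varepsilon-q^{-\nu}$.
- In the second case, each relevant pair in the rectangle has loss at least $\log 2$. These pairs have $\mu^+$-measure at least $c_1\varepsilon^{C_1}-2^{2-\kappa}$.

For $1\le d\le c\log N$ with $c$ small, both measures are at least $e^{-O(d)}$. This proves part 3 and the lower bound on $\mathcal L^*(d)$.

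For the upper bound, start from the $(\mathsf m_0,0)$-constellation. Map each vector $v$ to $d^{-1/2}(\operatorname{sign}\langle g_i,v\rangle)_{i\le d}$, with independent standard Gaussian vectors $g_i$. Each new inner product is an average of $d$ independent signs. Their mean $\frac2\pi\arcsin\langle U_\alpha,V_\beta\rangle$ has the correct sign and absolute value at least $\gamma=2\mathsf m_0/\pi$.

Take $b=0$ and $t=\gamma d$. By $\log(1+v)\le v$ and Hoeffding's lemma, each pair has expected loss at most $e^{-\gamma^2d/2}\le e^{-\mathsf m_0^2d/5}$. This gives the upper bound. For a suitable $d=O(\log N)$, the total loss over all $N^2$ pairs can thus be made smaller than $\log2$, which recovers $d_0(A)=O(\log N)$. ∎

## 4 Limitations and Future Directions

The constants $\mathsf m_0$ and $c$ are absolute but extremely small. Our theorems settle the order of growth in $N$ and do not recommend a dimension for datasets of practical size. It would be interesting to find the largest margin at which logarithmic dimension can be necessary. We also leave open whether the full bound $\mathsf m^{-2}\log N$ is tight for zero loss when $\mathsf m\to0$ together with $N\to\infty$. The multipliers $\lambda_\tau$ are chosen at random, so the matrices are not fully explicit. Finally, these are worst-case matrices, and we do not know which properties of real relevance data allow a dimension independent of $N$.

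## A Omitted Proofs From Section 3.2: The Curves

### A.1 Preliminaries

We use the following standard facts [Sti09]. If $\deg Z\ge0$, then

$$\deg Z+1-g\le\dim L(Z)\le\deg Z+1,$$

with equality on the left when $\deg Z\ge2g-1$. In that range, for every effective $Z'$,

$$
\dim L(Z+Z')/L(Z)=\deg Z'. \tag{3}
$$

In particular, values or residues at the points of $Z'$ can be prescribed freely. A nonzero element of $L(Z)$ has at most $\deg Z$ zeros outside the support of $Z$.

**Theorem A.1 (Ihara [Iha82, Iha99]).** *For every prime $p\ge5$, there is a curve $\mathcal C_0$ over $\mathbb F_{p^2}$ of genus $g_0\ge2$, and a set $E_0$ of at least $(p-1)(g_0-1)$ rational points, with the following property. For every sufficiently large prime $\ell$, the curve has a connected unramified Galois cover with group $\mathrm{PSL}_2(\mathbb F_\ell)$ in which all points of $E_0$ split completely.*

To read this off from Ihara's formulation, take a maximal $\mathbb Z[1/p]$-order in the rational quaternion algebra of discriminant 6. Let $\Lambda$ be a torsion-free congruence subgroup of its norm-one units modulo $\pm1$. Ihara attaches to $\Lambda$ the reduction $\mathcal C_0$ of a compact Shimura curve and its set $E_0$ of special points. Finite quotients of $\Lambda$ give unramified Galois covers in which $E_0$ splits completely. By strong approximation, $\mathrm{PSL}_2(\mathbb F_\ell)$ is such a quotient for all large $\ell$.

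**Theorem A.2 ([LPS88]).** *Let $p'\equiv1\pmod 4$ be prime and let $\ell\equiv1\pmod{4p'}$ be prime. Then $\mathrm{PSL}_2(\mathbb F_\ell)$ has a symmetric set of $p'+1$ generators whose adjacency operator has norm at most $2\sqrt{p'}$ on functions of mean zero.*

### A.2 Proof of Proposition 1

Fix a prime $p\ge48\Delta+2$ and apply Theorem A.1. Extend constants to a field $\mathbb F$ of size $q\ge2^{6\Delta}$. Since $|E_0|\ge24\Delta g_0+1$, we may pick a point $P_\infty\in E_0$ and $24\Delta g_0$ other points of $E_0$. By (3), some function $x$ on $\mathcal C_0$ has pole divisor exactly $4g_0P_\infty$.

The number $p'=D-1=65537$ is prime. For a large prime $\ell\equiv1\pmod{4p'}$, take the cover with group $\Gamma=\mathrm{PSL}_2(\mathbb F_\ell)$. Its genus is $g=1+|\Gamma|(g_0-1)\le g_0|\Gamma|$, and the pullback of $x$ has $\nu=4g_0|\Gamma|$. Let $E$ be the preimage of the $24\Delta g_0$ chosen points. This gives (C1) and (C2).

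Take the $\sigma_i$ from Theorem A.2. The cover is unramified, so each $\Gamma$-orbit $O$ of places has total degree at least $|\Gamma|$. All places in $O$ have the same degree. Hence a set $K$ as in (C3) satisfies $|K\cap O|\le|O|/D$. Functions on $O$ lift to functions on $\Gamma$, so the spectral bound holds on $O$. Splitting $\mathbb 1_{K\cap O}$ into its constant and mean-zero parts gives

$$
\sum_{P\in O}n_K(P)^2\le\frac{D^2|K\cap O|^2}{|O|}+4D|K\cap O|\le5D|K\cap O| .
$$

Summing over orbits proves (C3). ∎

## B Proof of Theorem 3.3: The Gap

### B.1 Choosing the Multipliers

By (3), every table has height at most $6\Delta$. For $k\ge3$, there are at most $q^{4k\nu}$ tables of height at most $k$. Indeed, such a table $a$ is determined by $v\in L(kH)$, by $va\in L((k+1)H)$, and by its values at the at most $k\nu$ zeros of $v$. The same bound holds for rational functions.

**Lemma B.1.** *Let $1\le n\le\Delta-1$, and let $a$ be a table or rational function of height greater than $2n$. Then the linear map $\lambda\mapsto\lambda a \bmod L(\Delta H)$ on $L((\Delta-1)H)$ has rank at least $n\nu/2$.*

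*Proof.* Suppose not. The subspaces $L(nH)$ and $x^{\Delta-1-n}L(nH)$ have dimension at least $n\nu/2$, so both meet the kernel nontrivially. Thus there are nonzero $v,v'\in L(nH)$, and $f,f'\in L(\Delta H)$, with

$$va=f,\qquad x^{\Delta-1-n}v'a=f'.$$

It follows that $x^{\Delta-1-n}v'f=vf'$ as rational functions. When $a$ is a table, this is because both sides lie in $L(2\Delta H)$ and agree on $6\Delta\nu$ points.

The function $v'f$ has no poles outside $H$. It equals $vf'/x^{\Delta-1-n}$, so its poles on $H$ are bounded by $(2n+1)H$. Therefore $(vv')a=v'f\in L((2n+1)H)$, and $a$ has height at most $2n$. This is a contradiction. ∎

**Lemma B.2.** *The multipliers $\lambda_\tau$ can be chosen so that both of the following hold.*

(a) *Let $a:E\to\mathbb F^r$. Suppose that, for every idle $\tau$, the table $M_{h,\tau}(a)$ differs from an element of $L(\Delta H)$ in at most $2s\nu$ points. Then all $a_j$ have height at most $k_0$.*

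(b) *Let $y$ be an $r$-tuple of rational functions of height at most $k_0$. If $M_{h,\tau}(y)\in L(\Delta H)$ for every idle $\tau$, then all $y_j$ have height at most 2.*

*Proof.* Choose the $\lambda_\tau$ independently and uniformly. Fix a potential counterexample $a$ or $y$, and let $k$ be the largest height of its entries. Then $3\le k\le6\Delta$. Put

$$n=\min\big(\lfloor(k-1)/2\rfloor,\ \Delta-1\big),$$

so that $k/8\le n<k/2$.

Fix an idle $\tau$, and condition on all entries of $\lambda_\tau$ except one that multiplies an entry of height $k$. By Lemma B.1, the class of $M_{h,\tau}$ modulo $L(\Delta H)$ is uniform on an affine space of dimension at least $k\nu/16$.

In case (b), the condition at $\tau$ therefore holds with probability at most $q^{-k\nu/16}$. In case (a), there are at most $2^{6\Delta\nu}q^{2s\nu}\le q^{3s\nu}$ error patterns, and $k>k_0=96s$. So in both cases the probability is at most $q^{-k\nu/32}$.

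The $160r$ idle indices are independent. A union bound shows that a counterexample exists with probability at most

$$2\sum_{k\ge3}q^{4rk\nu}q^{-5rk\nu}=o(1).\qquad∎$$

### B.2 Members and Non-Members

If a rational function $y_j$ has height at most $k$, with witness $v_j\in L(kH)$, then $y_j\in L(H+Z_j)$. Here $Z_j=\operatorname{div}v_j+kH$ is effective of degree $k\nu$. For a tuple $y$, put

$$
Z_y=\sum_j\Big(Z_j+\sum_i\sigma_i^{-1}Z_j\Big),\qquad\deg Z_y=kr(D+1)\nu .
$$

All the functions $y_j$ and $y_j\circ\sigma_i$ lie in $L(H+Z_y)$. We mark the components of $z-M(y)$ with tildes.

**Members fail rarely.** Let $z-M(y)$ be valid, with $k=2$. Then $\deg Z_y=(\delta-2)\nu$. The pole divisor of $\tilde u\in L(H+Z_y)$ has smaller degree than that of $x^\delta$. So $Q=x^\delta+\tilde u$ is a nonzero element of $L(\delta H+Z_y)$.

Call $P\in E$ *bad* if it lies in $Z_y$ or is a zero of $Q$. There are at most $3\delta\nu$ bad points. If $P\in E_l$ is not bad and $\tau=(j,l)$, then

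$$
e_\tau-\omega_ly_j=(\tilde h_\tau-\xi_\tau\eta_\tau)/Q
$$

is regular at $P$. This means $a_j(P)=y_j(P)$. Hence $z$ passes at $P$ whenever none of $P,\sigma_1P,\dots,\sigma_DP$ is bad. Thus $\operatorname{fail}(z)\le3\delta(D+1)\nu=s\nu$.

**Inputs that fail rarely are members.** Suppose $\operatorname{fail}(z)\le2s\nu$. For idle $\tau$, the table $M_{h,\tau}(a)$ agrees with $h_\tau-\xi_\tau\eta_\tau\in L(\Delta H)$ wherever $z$ passes. By Lemma B.2(a), we have $v_ja_j=f_j$ on $E$, with $0\ne v_j\in L(k_0H)$ and $f_j\in L((k_0+1)H)$.

Put $y_j=f_j/v_j$. Then $\deg Z_y=\Delta\nu/4$. If $P\in E$ lies outside $Z_y$, then $y$ and $a$ agree at $P$ and at every $\sigma_iP$.

Fix $\tau$. Let $l$ be its second coordinate, or let $l=1$ if $\tau$ is idle. The function

$$\tilde h_\tau-\tilde e_\tau(x^\delta+\tilde u)-\xi_\tau\eta_\tau$$

lies in $L(\Delta H+E_l+2Z_y)$, and this divisor has degree $\frac72\Delta\nu$. The function vanishes at every passing point outside $E_l$ and $Z_y$. The number of these points is at least

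$$4\Delta\nu-\Delta\nu/4-2s\nu>\tfrac72\Delta\nu.$$

So the function is zero, and $z-M(y)$ is valid. For idle $\tau$, this gives $M_{h,\tau}(y)=h_\tau-\xi_\tau\eta_\tau\in L(\Delta H)$. By Lemma B.2(b), all $y_j$ have height at most 2. Hence $z\in S$.

**Size.** For $z\in S$, the two arguments above show that $a_1$ has height at most $k_0$. The linear map $z\mapsto a_1$ is onto $\mathbb F^E$ by (3). Therefore $|S|/N\le q^{4k_0\nu-6\Delta\nu}\le q^{-\nu}$. ∎

## C Proof of Proposition 2: Fourier Coefficients

### C.1 Two Lemmas

**Lemma C.1 (Low-Rank Forms Are Local).** *Let $R$ be a linear functional on $L(\Delta H)$. Suppose that the form $(\xi,\eta)\mapsto R(\xi\eta)$ on $L(H)\times L((\Delta-1)H)$ has rank $k<\kappa$. Then $R$ vanishes on $L(\Delta H-Z)$ for some effective $Z$ of degree $k$.*

*Proof.* The left kernel $\mathcal N\subseteq L(H)$ is nonzero. For $0\neq f\in\mathcal N$, the divisor $Z_f=\operatorname{div}f+H$ is effective of degree $\nu$. The functional $R$ vanishes on $fL((\Delta-1)H)=L(\Delta H-Z_f)$.

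For effective $Z',Z''$ of degree at most $\nu$, a dimension count gives

$$
L(\Delta H-Z')+L(\Delta H-Z'')=L(\Delta H-\min(Z',Z'')).
$$

So $R$ vanishes on $L(\Delta H-Z)$ for $Z=\min_fZ_f$, and consequently $\mathcal N=L(H-Z)$. Now

$$k=\dim L(H)-\dim L(H-Z)\ge\deg Z-g.$$

Thus $\deg Z\le\nu/2$, so (3) applies and gives $k=\deg Z$. ∎

For a set $K$ of places, view $(P,i)\in K\times[D]$ as an edge from $P$ to $\sigma_iP$.

**Lemma C.2 (Boundary).** *Let $K$ be as in (C3), and mark at least $D/2$ edges at each $P\in K$. Then at least $|K|$ places $P^*\notin K$ with $n_K(P^*)\le40$ are endpoints of marked edges.*

*Proof.* By (C3), at most $D|K|/8$ edges end at places with $n_K>40$. By (C3) and Cauchy–Schwarz, at most $\sqrt{5D}\,|K|\le D|K|/8$ edges end in $K$. At least $D|K|/4$ marked edges remain. They have at least $D|K|/160\ge|K|$ distinct endpoints. ∎

### C.2 The Proof

Write $R_u,R_{e,\tau},R_{h,\tau},R_{\xi,\tau},R_{\eta,\tau}$ for the components of $R$.

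We repeatedly use a *shift argument*. Add an element $f$ of a linear space to one of the independent variables defining $w$, and update $h$ by (1). Suppose that this preserves the law of $w$ and changes $R(w)$ by a linear function of $f$ alone. Then either that function is zero or $\mathbb E\chi(R(w))=0$.

**Step 1: Negligible functionals.** In each of the following cases, we take $\psi=0$, $K=\emptyset$ and any singleton $B$.

- $R$ does not vanish on $M(L(H)^r)$. Averaging over $y$ gives $\widehat\mu_J(R)=0$.
- Some form $R_{h,\tau}(\xi\eta)$ has rank at least $\kappa$. Averaging over $\eta_\tau$ gives zero unless $\xi_\tau$ lies in an affine subspace of codimension at least $\kappa$. So $|\widehat\mu_J(R)|\le q^{-\kappa}$.
- $\widehat\mu_J(R)=0$ for all small $J$.

Assume that none of these holds. Then $\widehat\mu_J(R)=\mathbb E\chi(R(w))$, and this is nonzero for some small set $J_0$.

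**Step 2: The places that $R$ reads.** Lemma C.1 gives a divisor $Z_\tau$ for each $R_{h,\tau}$. We claim that $Z=J_0+\sum_\tau Z_\tau$ satisfies

$$
R_{h,\tau}=0\text{ on }L(\Delta H-Z)\text{ for all }\tau,\qquad R_u=0\text{ on }L(H-Z). \tag{4}
$$

The first condition is clear. For the second, shift $u$ by $f\in L(H-Z)$ in the sample for $J_0$. This changes $h_\tau$ by $e_\tau f\in L(\Delta H-Z_\tau)$, so $R(w)$ changes by $R_u(f)$. The shift argument proves the claim.

From now on, let $Z$ be an effective divisor of *least degree* satisfying (4), and let $K$ be its support. Then

$$\deg Z\le(T+1)\kappa\le|\Gamma|/D .$$

Every divisor subtracted below has degree at most $(D+4)|\Gamma|/D\le\nu/4$, so (3) always applies.

Let $\tau=(j,l)$. Shifting $e_\tau$ by $f\in L(2H-Z)$ changes $h_\tau$ by $Qf\in L(\Delta H-Z)$. Hence $R_{e,\tau}$ vanishes on $L(2H-Z)$. Put

$$
W_l=L\big(2H-Z+(E_l\setminus K)\big).
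$$

Inside $W_l$, the space $L(2H-Z)$ is the common kernel of the residues at $E_l\setminus K$. So there are scalars $\gamma_{j,P}$ with

$$
R_{e,(j,l)}=\sum_{P\in E_l\setminus K}\gamma_{j,P}\operatorname{res}_P\qquad\text{on }W_l. \tag{5}
$$

Define $B=\{P\in E\setminus K:\gamma_{j,P}\ne0\text{ for some }j\}$.

**Step 3: The formula.** We show that, for every small $J$,

$$
\widehat\mu_J(R)=\widehat\mu_{J\cap K}(R)\,\mathbb 1[J\cap B=\emptyset]. \tag{6}
$$

Suppose first that $P\in J\cap B\cap E_l$, with $\gamma_{j,P}\neq0$. Shift $e_{(j,l)}$ by $f\in L(2H-Z+P)$. Since $Q(P)=0$, we still have $Qf\in L(\Delta H-Z)$. So $R(w)$ changes by $\gamma_{j,P}\operatorname{res}_P(f)$, which is a nonzero linear function by (3). Thus $\widehat\mu_J(R)=0$.

Now suppose that $J\cap B=\emptyset$. Let $w$ and $w'$ be samples for $J$ and $J\cap K$, respectively.

- Elements of $L(H-2Z)$ take arbitrary values on $J\setminus K$. So $u$ and $u'$ have the same law modulo $L(H-2Z)$.
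- Elements of $L(2H-Z+((J\cap E_l)\setminus K))\subseteq W_l$ have arbitrary residues on $(J\cap E_l)\setminus K$. So $e_{(j,l)}$ and $e'_{(j,l)}$ have the same law modulo $W_l$.

Couple the samples so that these classes agree, and so that $\xi=\xi'$ and $\eta=\eta'$. Then

$$
h_\tau-h'_\tau=(e_\tau-e'_\tau)Q+e'_\tau(u-u').
$$

The left side lies in $L(\Delta H)$. At each place of $K$, both terms on the right satisfy the valuation condition for $L(\Delta H-Z)$. For the second term, the doubled divisor $2Z$ absorbs a possible simple pole of $e'_\tau$ on $E$. Hence $h_\tau-h'_\tau\in L(\Delta H-Z)$.

The function $e_\tau-e'_\tau$ has no pole on $B$. By (4) and (5), we conclude that $R(w)=R(w')$. This proves (6).

**Step 4: The boundary is large.** If $Z=0$, then $R_u$ and all $R_{h,\tau}$ vanish. The shift argument gives $R_{\xi,\tau}=R_{\eta,\tau}=0$. Now (5) describes all of $R$, and $R\ne0$ forces $B\neq\emptyset$.

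Let $Z\neq0$, and suppose for contradiction that $|B|<|K|$. For $i\in[D]$, define functionals on $L(H)$ by

$$
R_i(f)=\sum_\tau\theta_i^{\tau-1}R_{h,\tau}\big((x-\theta_i)^{\Delta-1}f\big),\qquad R_i'=R_u .
$$

They vanish on $L(H-Z)$. By Step 1, every $y\in L(H)^r$ satisfies

$$
\begin{aligned}
0=R(M(y))={}&\sum_i\Big[R_i\big(\langle c_i,y\circ\sigma_i\rangle\big)+R'_i\big(\langle c'_i,y\circ\sigma_i\rangle\big)\Big]\\
&+\sum_\tau R_{h,\tau}\big(\langle\lambda_\tau,y\rangle\big)+\sum_{j,l}R_{e,(j,l)}(\omega_ly_j).
\end{aligned} \tag{7}
$$

We will find a $y$ for which exactly one term is nonzero.

Mark the edge $(P,i)$ if $R_i$ or $R_i'$ is nonzero on $L(H-Z+P)$. We claim that each $P\in K$ has at least $D/2$ marked edges. This is clear if $R_u$ is nonzero on that space.

Otherwise, by minimality of $Z$, some $h\in L(\Delta H-Z+P)$ has $(R_{h,\tau}(h))_\tau\ne0$. The polynomial $\sum_\tau\theta^{\tau-1}R_{h,\tau}(h)$ vanishes at no more than $T-1$ of the $\theta_i$. For all $i$ but at most one, the valuation of $x-\theta_i$ at $P$ is minus the multiplicity of $P$ in $H$. For these $i$, multiplication by $(x-\theta_i)^{\Delta-1}$ induces an injection

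$$
L(H-Z+P)/L(H-Z)\longrightarrow L(\Delta H-Z+P)/L(\Delta H-Z).
$$

Both spaces have dimension $\deg P$, so the map is onto. Hence at least $D-T\ge D/2$ edges at $P$ are marked.

By Lemma C.2 and $|B|<|K|$, some marked edge $(P,i_0)$ ends at a place $P^*\notin K\cup B$ for which

$$I=\{i:\sigma_i^{-1}P^*\in K\}$$

has at most 40 elements. Assume that $R_{i_0}$ is nonzero on $L(H-Z+P)$. The case of $R'_{i_0}$ is identical, with $c$ and $c'$ exchanged.

The at most 80 vectors $c_i,c_i'$ with $i\in I$ are independent. Choose $v\in\mathbb F^r$ with $\langle c_{i_0},v\rangle=1$ that is orthogonal to all the others. Put

$$
Z^*=2Z+B+\sum_{i\notin I}\sigma_iZ .
$$

The support of $Z^*$ does not contain $P^*$. By (3), the space $L(H-\sigma_{i_0}Z+P^*-Z^*)$ therefore surjects onto

$$L(H-\sigma_{i_0}Z+P^*)/L(H-\sigma_{i_0}Z).$$

So there is $f\in L(H-Z^*)$ with $R_{i_0}(f\circ\sigma_{i_0})\ne0$. Take $y=fv$ in (7). All other terms vanish:

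- The other terms with $i\in I$ vanish by the choice of $v$.
- For $i\notin I$, we have $f\circ\sigma_i\in L(H-Z)$.
- We have $\langle\lambda_\tau,y\rangle\in L(\Delta H-Z)$, so (4) applies.
- The function $\omega_ly_j\in L(2H+E_l-2Z-B)$ lies in $W_l$ and has no pole on $B$, so (5) applies.

This contradicts (7). Hence $|B|\ge\max(1,|K|)$.

Finally, replace $K$ by $K\cap E$. Set $\psi(J')=\widehat\mu_{J'}(R)$ for small $J'\subseteq K$, and $\psi(J')=0$ otherwise. Then (6) gives Proposition 2. ∎
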